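# Polynomial Conditional Moments in Scalar Gaussian Channels: The Exceptional Fourth Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=X+N$, where $X$ is an arbitrary random variable and $N$ is independent standard normal noise. We determine, for every $k\ge2$, all inputs for which $\mathbb E[(X-\mathbb E[X\mid Y])^k\mid Y]$ is a polynomial in $Y$. If $k\ne4$, the input must be Gaussian. If $k=4$, there is exactly one further family. It has four parameters, it is built from the square of a theta function, and it ends at a zero of the Eisenstein series $E_2$. For these inputs the conditional variance oscillates periodically while the fourth conditional central moment is constant. We also treat real exponents $p\ge2$: constancy of $\mathbb E[|X-\mathbb E[X\mid Y]|^p\mid Y]$ characterizes Gaussian inputs if and only if $p\in\{2,6,8,10,\dots\}$.

## 1 Introduction

We study what a single conditional moment of the estimation error reveals about the input of a Gaussian channel. Let
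$$Y=X+N,$$
with $N\sim\mathcal N(0,1)$ independent of $X$, and write
$$f(y):=\mathbb E[X\mid Y=y],\qquad g_k(y):=\mathbb E\big[(X-f(y))^k\mid Y=y\big].$$
Throughout, constants count as Gaussian random variables. If $X$ is Gaussian, the error $X-f(Y)$ is independent of $Y$, so every $g_k$ is constant.

Alghamdi and Calmon [1] proved that $f$ is a polynomial only for Gaussian inputs. They also expressed the derivatives of $f$ through the $g_k$, beginning with
$$f'=g_2,\qquad f''=g_3,\qquad f'''=g_4-3g_2^2. \tag{1}$$
Together these results show that $g_2$ and $g_3$ are polynomials only for Gaussian inputs. From $k=4$ on, $g_k$ depends nonlinearly on $f$ and this deduction fails. We ask three questions.

- **(Q1)** For which $k$ does a polynomial $g_k$ force the input to be Gaussian?
- **(Q2)** When it does not, what are the other inputs?
- **(Q3)** For which real $p\ge2$ can a non-Gaussian input have a conditional $L^p$ error that does not depend on the observation?

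Theorem 1 answers (Q1): every order $k\ge2$ other than $4$ forces Gaussianity. The reason is arithmetic. A non-Gaussian input requires a certain polynomial $A_k$ to have a positive integer root, and the only such root, over all $k\ge2$, is given by $A_4(2)=0$.

Theorem 2 shows that this exception occurs and answers (Q2) with a complete list. To give one example, let $t_*\approx0.52352$ solve $\sum_{j,n\ge1}je^{-2\pi tjn}=1/24$, and let
$$\Pr(X=n)\ \propto\ e^{n^2/2}\sum_{j\in\mathbb Z}e^{-\pi t_*(j^2+(n-j)^2)},\qquad n\in\mathbb Z. \tag{2}$$
Then $g_2(y)$ oscillates between about $0.572$ and $0.644$, while $g_4(y)$ has exactly the same value, about $1.111$, for every $y$.

Theorem 3 answers (Q3): such an input exists precisely when $p=4$ or $p$ is not an even integer. For instance, a constant third central moment characterizes the Gaussian, but a constant third absolute central moment does not. We do not settle the range $0<p<2$.

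The derivatives of $f$ are the conditional cumulants [2], so the analogue of (Q1) for cumulants reduces to [1]; see also [3]. The closest result on central moments known to us is due to Barnes, Dytso, Liu and Poor [4, Theorem 3]: if the posterior is symmetric on a set of observations with an accumulation point, then $X$ is Gaussian. Symmetry makes all odd $g_k$ vanish, whereas Theorem 1 needs only one of order at least $3$. The same authors show that cosine-modulated Gaussian inputs have linear optimal $L^p$ estimators for $p>2$ [4, Theorem 12]. We borrow the idea of periodic modulation in Section 4. Their equation is linear in the input law. Ours is nonlinear, because the centering depends on that law.

The posteriors form a natural exponential family. Letac, Mattner and Piccioni [5] characterized the normal family through its medians, and Letac [6] met elliptic functions in a different problem on such families. Testing a differential equation for an entire transform at one of its zeros is a classical method in characterization problems [7]. Laha, Lukacs and Newman [8] used it, under an arithmetic side condition, to study independence of the sample mean and a sample central moment. Complex zeros also underlie a recent characterization of Gaussian inputs through the MMSE curve [9]. We have found neither the classification below nor the exception at order four in the literature.

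### 1.1 Notation

As in [1], let $R$ be a random variable with law $dP_R(x)=a^{-1}e^{-x^2/2}\,dP_X(x)$, where $a=\mathbb E[e^{-X^2/2}]$. The function $M(z):=\mathbb E[e^{zR}]$ is entire and positive on $\mathbb R$, and
$$|M(z)|\le M(\operatorname{Re}z)\le a^{-1}e^{|z|^2/2}. \tag{3}$$
The law of $X$ given $Y=y$ is $e^{xy}\,dP_R(x)/M(y)$. Hence $f=M'/M$ and
$$g_k(z)=\frac{\partial^k}{\partial w^k}\,\frac{M(z+w)}{M(z)}\,e^{-wf(z)}\bigg|_{w=0}. \tag{4}$$
These formulas extend $f$ and $g_k$ to meromorphic functions on $\mathbb C$.

For $t>0$, set
$$\vartheta_t(z):=\sum_{n\in\mathbb Z}e^{-\pi tn^2+nz},$$
$$E_2(t):=1-24\sum_{j,n\ge1}je^{-2\pi tjn},\qquad E_4(t):=1+240\sum_{j,n\ge1}j^3e^{-2\pi tjn}.$$
The last two are the Eisenstein series of weights $2$ and $4$, evaluated at $it$. The function $E_2$ increases strictly from $-\infty$ to $1$, so it has a unique zero $t_*$. We put $\beta_t:=-E_2(t)/6$, which is nonnegative exactly when $t\le t_*$.

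### 1.2 Assumptions

No integrability of $X$ is needed, since every posterior has moments of all orders. The conditional moments are continuous and $Y$ has a positive density, so an almost sure polynomial identity in $Y$ holds for every $y\in\mathbb R$. The exceptional inputs are the following.

**Definition 1.** Let $0<t\le t_*$, $b,s\in\mathbb R$ and $r>0$, with
$$r^2\Big(\beta_t+\frac1{\pi t}\Big)<1. \tag{5}$$
Let $K_1,K_2,Z$ be independent, with $Z\sim\mathcal N(0,1)$ and $\Pr(K_i=n)=e^{-\pi tn^2+sn}/\vartheta_t(s)$ for $n\in\mathbb Z$. The *theta input* with parameters $(t,r,s,b)$ has law proportional to $e^{x^2/2}\,dP_R(x)$, where
$$R=b+r\big(K_1+K_2+\sqrt{\beta_t}\,Z\big). \tag{6}$$

We will see that (5) is exactly the condition for this law to be normalizable. The input is discrete if $t=t_*$ and has a smooth density if $t<t_*$. Example (2) has parameters $(t_*,1,0,0)$.

## 2 Polynomial Conditional Moments

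A non-Gaussian input gives $M$ a complex zero. We first compute the leading singularity of $g_k$ at such a zero, and then decide when it can cancel. Define
$$A_k(m):=\frac{d^k}{dw^k}\,(1+w)^me^{-mw}\bigg|_{w=0}.$$
Up to normalization, these are Tricomi's polynomials [10].

**Lemma 1.** *If $X$ is not Gaussian, then $M$ has a zero. If $z_0$ is a zero of multiplicity $m$, then for every $k\ge0$,*
$$\lim_{\varepsilon\to0}\varepsilon^kg_k(z_0+\varepsilon)=A_k(m).$$

*Proof.* If $M$ has no zero, then (3) and Hadamard's theorem make $M$ the exponential of a polynomial of degree at most $2$. Thus $R$ is Gaussian. It follows that $X$ is constant or has a density whose logarithm is quadratic, so $X$ is Gaussian.

By (4), $\varepsilon^kg_k(z_0+\varepsilon)$ is the $k$-th derivative at $w=0$ of
$$\frac{M(z_0+\varepsilon(1+w))}{M(z_0+\varepsilon)}\,e^{-w\varepsilon f(z_0+\varepsilon)}.$$
Since $\varepsilon f(z_0+\varepsilon)\to m$, these entire functions of $w$ converge locally uniformly to $(1+w)^me^{-mw}$. Their derivatives therefore converge too. ∎

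**Lemma 2.** *For integers $k\ge2$ and $m\ge1$, we have $A_k(m)=0$ if and only if $(k,m)=(4,2)$.*

*Proof.* The function $\phi(w)=(1+w)^me^{-mw}$ satisfies $(1+w)\phi'=-mw\phi$. Differentiating $k-1$ times at $0$ gives
$$A_k=-(k-1)(A_{k-1}+mA_{k-2}),\qquad A_0=1,\quad A_1=0.$$
Hence $B_k:=A_k/(k-1)$ is a polynomial in $m$ with integer coefficients. The product rule gives
$$A_k(1)=(-1)^{k-1}(k-1),\qquad A_k(2)=(-2)^{k-2}(k-1)(k-4).$$
In particular, $B_k(1)=\pm1$. If $B_k(m)=0$, then $m\ne1$ and $m-1$ divides $B_k(m)-B_k(1)=\mp1$. This forces $m=2$, and $A_k(2)$ vanishes exactly when $k=4$. ∎

These lemmas apply equally to any polynomial function of the error.

**Theorem 1.** *Let $P$ be a real polynomial of degree $k\ge2$, with $k\ne4$. Suppose that*
$$G(y):=\mathbb E\big[P(X-f(y))\mid Y=y\big]$$
*agrees with an entire function on a subset of $\mathbb R$ that has a finite accumulation point. Then $X$ is Gaussian. In particular, for such $k$, the function $g_k$ is a polynomial if and only if $X$ is Gaussian.*

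*Proof.* Write $P(x)=\sum_{j\le k}c_jx^j$. Then $G=\sum_jc_jg_j$ is meromorphic, so by the identity theorem it is entire. Suppose that $X$ is not Gaussian. By Lemma 1, $M$ has a zero $z_0$ of some multiplicity $m\ge1$, and $\varepsilon^kG(z_0+\varepsilon)\to c_kA_k(m)$. This limit is nonzero by Lemma 2, so $G$ has a pole, a contradiction. ∎

**Remark 1.** For odd $k$, the equation $g_k(y)=0$ says that $f(y)$ minimizes the conditional $L^{k+1}$ error. So if the MMSE estimator also minimizes the conditional $L^{2j}$ error for one integer $j\ge2$, the input is Gaussian.

**Remark 2.** Centering is essential. If $X$ has density proportional to $e^{x^2/2-x^4/4}$, integration by parts gives $\mathbb E[X^3\mid Y]=Y$.

The rigidity persists in vector channels, where it covers $P(x)=\|x\|^k$ for every even $k\ne4$.

**Proposition 1.** *Let $X$ take values in $\mathbb R^d$, and let $Y=X+N$ with $N\sim\mathcal N(0,I_d)$ independent of $X$. Let $P$ be a real polynomial of degree $k\ge2$, $k\ne4$, whose top-degree part $P_k$ has no zero in $\mathbb R^d\setminus\{0\}$. If $\mathbb E[P(X-\mathbb E[X\mid Y])\mid Y]$ is a polynomial in $Y$, then $X$ is Gaussian, possibly with singular covariance.*

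*Proof.* See Appendix A. ∎

## 3 The Fourth Conditional Moment

Lemma 2 leaves one possibility: $k=4$, with every zero of $M$ double. We now find all inputs that realize it.

**Theorem 2.** *The function $g_4$ is a polynomial if and only if $X$ is Gaussian or a theta input. The theta input with parameters $(t,r,s,b)$ is not Gaussian, has a periodic nonconstant conditional variance, and satisfies*
$$\mathbb E\big[(X-\mathbb E[X\mid Y])^4\mid Y\big]=\frac{r^4E_4(t)}{12}.$$

We need the classical relation between theta functions and the Weierstrass function, including its constants. Let $\wp_t$ be the Weierstrass function of the lattice $\Lambda_t:=2\pi t\mathbb Z+2\pi i\mathbb Z$, and let $z_t:=\pi t+\pi i$.

**Lemma 3.** *For every $t>0$,*
$$2(\log\vartheta_t)''(z)+\beta_t=-2\wp_t(z-z_t),\qquad \wp_t''=6\wp_t^2-\frac{E_4(t)}{24}.$$

*Proof.* See Appendix B. ∎

We also use the following standard fact [11, Ch. XX]. If the real cubic $4v^3-cv-c'$ has three distinct real roots, then every nonconstant meromorphic solution of $v'^2=4v^3-cv-c'$ is a translate of the Weierstrass function of a lattice generated by one real and one purely imaginary number.

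*Proof of Theorem 2.* Put $u:=g_2=(\log M)''$. By (1),
$$g_4=u''+3u^2. \tag{7}$$

*Step 1: theta inputs have the stated properties.* The variable (6) has moment generating function
$$M(z)=e^{bz+\beta_tr^2z^2/2}\,\frac{\vartheta_t(rz+s)^2}{\vartheta_t(s)^2}. \tag{8}$$
By Tonelli's theorem,
$$\mathbb E[e^{R^2/2}]=\frac1{\sqrt{2\pi}}\int_{\mathbb R}M(y)e^{-y^2/2}\,dy.$$
Completing the square shows that $\vartheta_t(y)e^{-y^2/(4\pi t)}$ is positive, continuous and periodic on $\mathbb R$. So the integrand lies between two positive multiples of
$$\exp\Big(b'y-\tfrac12\big[1-r^2\big(\beta_t+\tfrac1{\pi t}\big)\big]y^2\Big)$$
for some real $b'$. Thus $\mathbb E[e^{R^2/2}]<\infty$ if and only if (5) holds, and Definition 1 does define a probability law.

By (8) and Lemma 3,
$$u(z)=-2r^2\wp_t(rz+s-z_t). \tag{9}$$
This function is periodic and nonconstant on $\mathbb R$, so $X$ is not Gaussian. By (7) and Lemma 3,
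$$g_4=r^4(-2\wp_t''+12\wp_t^2)=r^4E_4(t)/12.$$

For the converse, assume from now on that $X$ is not Gaussian and that $g_4=q$ is a polynomial.

*Step 2: $q$ is constant.* We use the classical Painlevé test. By Lemmas 1 and 2, $M$ has zeros and all of them are double. Near a zero $z_0$, therefore,
$$u(z_0+\varepsilon)=-2\varepsilon^{-2}+\sum_{j\ge0}u_j\varepsilon^j.$$
The principal part of $u''+3u^2$ is $-12u_0\varepsilon^{-2}-12u_1\varepsilon^{-1}$, so $u_0=u_1=0$. Substituting again,
$$q(z_0+\varepsilon)=(2-12)u_2+(6-12)u_3\varepsilon+(12-12)u_4\varepsilon^2+O(\varepsilon^3).$$
Hence $q''$ vanishes at every zero of $M$.

If there are infinitely many zeros, then $q$ is affine. Since $q\ge0$ on $\mathbb R$, it is constant. If there are finitely many zeros $z_j$, Hadamard's theorem gives $u(z)=\text{const}-2\sum_j(z-z_j)^{-2}$. Then $q$ is bounded at infinity by (7), and is again constant. Write $q\equiv c$.

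*Step 3: $u$ is elliptic.* Let $v:=-u/2$. Then $v''=6v^2-c/2$, so for some real $c'$,
$$v'^2=C(v),\qquad C(x):=4x^3-cx-c'.$$
On $\mathbb R$ we have $v<0$, because $u$ is the variance of a nondegenerate law. We also have $C(v)\ge0$ there, so $v$ is bounded below. It is nonconstant because it has complex poles.

Both $\inf_{\mathbb R}v$ and $\sup_{\mathbb R}v$ are roots of $C$. Indeed, if $C$ were positive at one of these values, then $|v'|$ would be bounded away from zero whenever $v$ was near that value, and $v$ would cross it. So $C$ has two distinct nonpositive roots. Its roots sum to zero, so the third is positive.

The fact quoted above now applies. Every rectangular lattice has the form $r^{-1}\Lambda_t$ with $r,t>0$, so
$$v(z)=r^2\wp_t(r(z-z_0))$$
for some $z_0\in\mathbb C$. The zero set of $M$ is then $z_0+r^{-1}\Lambda_t$. This set is invariant under conjugation, which gives $r\operatorname{Im}z_0\in\pi\mathbb Z$. It avoids $\mathbb R$, so $r\operatorname{Im}z_0$ is an odd multiple of $\pi$. We may therefore take $rz_0=z_t-s$ with $s$ real, which proves (9).

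*Step 4: the range of the parameters.* By (9), Lemma 3 and $M(0)=1$, integrating twice on $\mathbb R$ gives (8) for some real $b$. This identity extends to $\mathbb C$. Since $\vartheta_t$ has period $2\pi i$, (3) gives
$$e^{-2\pi^2\beta_t}=|M(2\pi i/r)|\le1.$$
Thus $\beta_t\ge0$, that is, $t\le t_*$. By uniqueness of moment generating functions, $R$ has the law (6). Finally, $\mathbb E[e^{R^2/2}]=1/a$ is finite, so (5) holds by Step 1. ∎

## 4 A Bifurcation Theorem for Real Exponents

When $p$ is not an even integer, the absolute moment is no longer a differential polynomial in $f$. In that case we show that non-Gaussian solutions branch off from the Gaussian ones.

**Theorem 3.** *Let $p\ge2$ be real. There is a non-Gaussian input for which $\mathbb E[|X-\mathbb E[X\mid Y]|^p\mid Y]$ is constant if and only if $p=4$ or $p$ is not an even integer. In the latter case, its density can be taken to be a Gaussian density times a positive continuous periodic function.*

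Theorems 1 and 2 settle the even integers. For the rest of this section, fix $p>2$ that is not an even integer. Put
$$m_p:=\mathbb E|N|^p,\qquad \Psi(\omega):=\mathbb E\big[(|N|^p-m_p)\cos\omega N\big].$$
For $\sigma\ge0$, let $\mathcal W^\sigma$ be the Banach algebra of real $2\pi$-periodic functions with finite norm $\sum_n(1+|n|)^\sigma|\hat h(n)|$. For $\psi(x)\in\{1,x,|x|^p\}$, define
$$T_\psi(\lambda,\alpha,h)(\mu):=\int_{\mathbb R}\psi(x)\,e^{\alpha(\mu)x-\lambda x^2/2}\,h(\mu+x)\,dx.$$
The variable $\mu$ will be the posterior mean. Indexing posteriors by their means holds the singularity of $|x|^p$ fixed, which is what makes these maps smooth.

**Lemma 4.** *Each $T_\psi$ is a smooth map from $(0,\infty)\times\mathcal W^{p+1}\times\mathcal W^0$ to $\mathcal W^{p+1}$. Moreover,*
$$\lim_{\omega\to\infty}\omega^{p+1}\Psi(\omega)=-\sqrt{2/\pi}\;\Gamma(p+1)\sin(\pi p/2)\ne0. \tag{10}$$

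*Proof.* See Appendix C. ∎

**Lemma 5.** *The function $\Psi$ has a largest positive zero $\omega_0$, and $\Psi'(\omega_0)\ne0$.*

*Proof.* See Appendix D. ∎

We apply the following theorem of Crandall and Rabinowitz [12, Theorem 1.7].

**Theorem 4.** *Let $U,V$ be real Banach spaces. Let $\mathcal G$ be a $C^2$ map from a neighborhood of $(\lambda_0,0)\in\mathbb R\times U$ to $V$, with $\mathcal G(\lambda,0)=0$, and put $L_\lambda:=D_u\mathcal G(\lambda,0)$. Suppose that the kernel of $L_{\lambda_0}$ is spanned by $u_0\ne0$, that its range has codimension one, and that $\partial_\lambda L_\lambda u_0|_{\lambda=\lambda_0}$ is not in that range. Then for all small $\varepsilon$ there are solutions of $\mathcal G(\lambda_\varepsilon,u_\varepsilon)=0$, with $\lambda_\varepsilon\to\lambda_0$ and $u_\varepsilon=\varepsilon u_0+o(\varepsilon)$ as $\varepsilon\to0$.*

*Proof of Theorem 3.* Let $\lambda_0:=\omega_0^{-2}$.

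*Step 1: centering.* We have $T_x(\lambda,0,1)=0$. The derivative in $\alpha$ at this point is multiplication by $\int x^2e^{-\lambda x^2/2}dx>0$. The implicit function theorem gives a smooth, locally unique solution $\alpha=\alpha(\lambda,w)\in\mathcal W^{p+1}$ of
$$T_x(\lambda,\alpha,1+w)=0 \tag{11}$$
for $(\lambda,w)$ near $(\lambda_0,0)$ in $\mathbb R\times\mathcal W^0$, with $\alpha(\lambda,0)=0$. If $w$ is even, then $\mu\mapsto-\alpha(-\mu)$ also solves (11), so $\alpha$ is odd.

*Step 2: bifurcation.* Let $U$ consist of the pairs $(w,\gamma)$ with $\gamma\in\mathbb R$ and $w\in\mathcal W^0$ even and of mean zero. Let $V$ be the even subspace of $\mathcal W^{p+1}$. With $\alpha=\alpha(\lambda,w)$ and $c_\lambda:=m_p\lambda^{-p/2}$, define
$$\mathcal G(\lambda,w,\gamma):=T_{|x|^p}(\lambda,\alpha,1+w)-(c_\lambda+\gamma)\,T_1(\lambda,\alpha,1+w).$$
This map is smooth, and it takes values in $V$ because $w$ is even and $\alpha$ is odd. Also, $\mathcal G(\lambda,0,0)=0$.

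The variation of $\alpha$ contributes nothing to the linearization, since $\int x(|x|^p-c_\lambda)e^{-\lambda x^2/2}dx=0$. Hence, for $w=\sum_{n\ge1}w_n\cos n\mu$,
$$L_\lambda(w,\gamma)=\sqrt{2\pi/\lambda}\,\Big(-\gamma+\lambda^{-p/2}\sum_{n\ge1}\Psi\big(n/\sqrt\lambda\big)\,w_n\cos n\mu\Big).$$
At $\lambda_0$, the multiplier for $n=1$ vanishes. For $n\ge2$, the maximality of $\omega_0$ and (10) show that $n^{p+1}|\Psi(n\omega_0)|$ is bounded above and bounded away from zero. So the kernel is spanned by $(\cos\mu,0)$, and the range consists exactly of the elements of $V$ with no $\cos\mu$ term. The last hypothesis of Theorem 4 is $\Psi'(\omega_0)\ne0$, which holds by Lemma 5.

Taking a small $\varepsilon\ne0$, we obtain $\lambda>0$, a constant $c$, a continuous periodic $\alpha$, and a positive nonconstant function $h=1+\varepsilon\cos+o(\varepsilon)$ in $\mathcal W^0$ such that
$$T_x(\lambda,\alpha,h)=0,\qquad T_{|x|^p}(\lambda,\alpha,h)=c\,T_1(\lambda,\alpha,h). \tag{12}$$

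*Step 3: the input.* Let $\nu_\theta$ be the probability law with density proportional to $h(x)e^{\theta x-\lambda x^2/2}$. For $\theta=\lambda\mu+\alpha(\mu)$, its density at $\mu+x$ is proportional to $e^{\alpha(\mu)x-\lambda x^2/2}h(\mu+x)$. So (12) says that $\nu_\theta$ has mean $\mu$ and $p$-th absolute central moment $c$. Since $\alpha$ is continuous and bounded, every real $\theta$ arises in this way.

Choose $0<r<\sqrt\lambda$, and let $X$ have density proportional to
$$h(x/r)\exp\big(-(\lambda r^{-2}-1)x^2/2\big).$$
Given $Y=y$, the law of $X/r$ is $\nu_{ry}$. The conditional $p$-th absolute central moment of $X$ therefore equals $r^pc$ for every $y$. The input is not Gaussian, because $\log h$ is periodic and nonconstant. ∎

**Remark 3.** Linearization alone does not detect Theorem 1. For $p=6$, the function $\Psi$ vanishes at the positive roots of $\omega^4-15\omega^2+45$, so the linearized equation has nonconstant periodic solutions. Yet no non-Gaussian input exists. The proof above fails for even $p$ because the limit in (10) is then zero.

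## Appendix A: Proof of Proposition 1

Define $R$ and $M(z)=\mathbb E[e^{z\cdot R}]$ on $\mathbb C^d$ as before, using the bilinear dot product, and let $f=\nabla M/M$. Off the zero set $\mathcal Z$ of $M$, put
$$G(z):=P(\partial_w)\,\frac{M(z+w)}{M(z)}e^{-w\cdot f(z)}\bigg|_{w=0}.$$
By hypothesis, $G$ equals a polynomial $q$ on $\mathbb R^d$. Since $M^{k+1}G$ is entire, $G=q$ on $\mathbb C^d\setminus\mathcal Z$. Suppose that $\mathcal Z$ is nonempty.

By compactness, choose $\delta>0$ such that $P_k(e+i\delta v)\ne0$ for all real $e,v$ with $\|e\|=1$ and $\|v\|\le1$. The function
$$z\mapsto\|\operatorname{Im}z\|+\delta\sqrt{1+\|\operatorname{Re}z\|^2}$$
attains its minimum over $\mathcal Z$ at some $z_0$. We have $\operatorname{Im}z_0\ne0$, since $M>0$ on $\mathbb R^d$. The differential of this function at $z_0$ is $w\mapsto\operatorname{Im}(\ell\cdot w)$, where $\ell=e+i\delta v$ has the form above. In particular, $P_k(\ell)\ne0$.

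Let $H$ be the lowest nonzero homogeneous Taylor term of $M$ at $z_0$, and let $m\ge1$ be its degree. Suppose $H(w)=0$, and pick $w'$ with $H(w')\ne0$. As $\varepsilon\downarrow0$,
$$\varepsilon^{-m}M\big(z_0+\varepsilon(w+\zeta w')\big)\to H(w+\zeta w')$$
locally uniformly in $\zeta\in\mathbb C$. The limit is a nonzero polynomial vanishing at $\zeta=0$. Hurwitz's theorem gives $\zeta_\varepsilon\to0$ with $z_0+\varepsilon(w+\zeta_\varepsilon w')\in\mathcal Z$. Minimality of $z_0$ then yields $\operatorname{Im}(\ell\cdot w)\ge0$.

The same holds for every complex multiple of $w$, so $\ell\cdot w=0$. By the Nullstellensatz, $H$ is a constant multiple of $(\ell\cdot w)^m$.

Choose $w_0$ with $\ell\cdot w_0=1$, and set $z=z_0+\varepsilon w_0$. For small $\varepsilon>0$ we have $M(z)\ne0$, and
$$\frac{M(z+\varepsilon w)}{M(z)}e^{-\varepsilon w\cdot f(z)}\to(1+\ell\cdot w)^me^{-m\,\ell\cdot w}$$
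locally uniformly in $w$. Hence $\varepsilon^kG(z)\to P_k(\ell)A_k(m)$. This is nonzero by Lemma 2, contradicting $G=q$.

So $M=e^L$ with $L$ entire. By the growth bound (3) and Hadamard's theorem, $L$ has degree at most $2$ on each complex line through the origin. Thus $L$ is a polynomial of degree at most $2$, and $R$ is Gaussian. Multiplying its density on its affine support by $e^{\|x\|^2/2}$ shows that $X$ is Gaussian. ∎

## Appendix B: Proof of Lemma 3

Let $Q=e^{-2\pi t}$. Jacobi's triple product [11, Ch. XXI] gives
$$\vartheta_t(z_t+\varepsilon)=(1-e^\varepsilon)\prod_{n\ge1}(1-Q^n)(1-Q^ne^{\varepsilon})(1-Q^ne^{-\varepsilon}).$$
So the zeros of $\vartheta_t$ are simple and form the set $z_t+\Lambda_t$. From the series, $\vartheta_t(z+2\pi i)=\vartheta_t(z)$ and $\vartheta_t(z+2\pi t)=e^{z+\pi t}\vartheta_t(z)$. Hence $(\log\vartheta_t)''$ is $\Lambda_t$-periodic. For small $\varepsilon$, the product gives
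$$\begin{aligned}-(\log\vartheta_t)''(z_t+\varepsilon)&=\frac1{4\sinh^2(\varepsilon/2)}+2\sum_{j,n\ge1}jQ^{jn}\cosh j\varepsilon\\&=\frac1{\varepsilon^2}-\frac{E_2(t)}{12}+\frac{E_4(t)}{240}\varepsilon^2+O(\varepsilon^4).\end{aligned}$$
By Liouville's theorem, this function equals $\wp_t(\varepsilon)-E_2(t)/12$, which is the first identity. The same expansion shows that the elliptic function $\wp_t''-6\wp_t^2$ has no pole and equals $(2-12)E_4(t)/240$ at $0$. This is the second identity. ∎

## Appendix C: Proof of Lemma 4

For $\zeta\in\mathbb C$, $\operatorname{Re}\lambda>0$ and $\xi\in\mathbb R$, let
$$\kappa(\xi;\zeta,\lambda):=\int_{\mathbb R}\psi(x)\chi(x)e^{i\xi x}\,dx,\qquad \chi(x):=e^{\zeta x-\lambda x^2/2}.$$
We claim that, uniformly on compact sets of $(\zeta,\lambda)$,
$$|\kappa(\xi;\zeta,\lambda)|\le C(1+|\xi|)^{-p-1}. \tag{13}$$
For $\psi=1$ and $\psi=x$, this follows from the explicit Gaussian integral. It is also immediate for $|\xi|\le1$.

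Now let $\psi=|x|^p$. By reflection we may assume $\xi\ge1$. Choose $\eta\in(0,\pi/4)$ such that $\operatorname{Re}(\lambda e^{2i\eta'})$ has a positive lower bound on the given compact set for $|\eta'|\le\eta$. Then $\chi$ is bounded and has Gaussian decay in the sector $|\arg x|\le\eta$. Rotating the half-line to $\arg x=\eta$ and rescaling,
$$\xi^{p+1}\int_0^\infty x^p\chi(x)e^{i\xi x}dx=e^{i(p+1)\eta}\int_0^\infty v^p\chi(ve^{i\eta}/\xi)\exp(ive^{i\eta})\,dv.$$
The integrand is dominated by $Cv^pe^{-v\sin\eta}$. So the expression is uniformly bounded, and it tends to $\Gamma(p+1)e^{i\pi(p+1)/2}$ as $\xi\to\infty$.

The negative half-line is handled by substituting $-x$ for $x$ and rotating to $\arg x=-\eta$. It gives the conjugate limit. This proves (13). Adding the two limits at $(\zeta,\lambda)=(0,1)$ and dividing by $\sqrt{2\pi}$ proves (10), since the remaining term $m_pe^{-\omega^2/2}$ is negligible.

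Let $S(\zeta,\lambda)$ be the Fourier multiplier with symbol $n\mapsto\kappa(n;\zeta,\lambda)$. Each entry is holomorphic in $(\zeta,\lambda)$. Fix $\lambda_1>0$. Cauchy's estimates and (13) give an expansion
$$S(\zeta,\lambda)=\sum_{j,l\ge0}\zeta^j(\lambda-\lambda_1)^lS_{j,l},\qquad \|S_{j,l}\|_{\mathcal W^0\to\mathcal W^{p+1}}\le C_\rho\,\rho^{-j}(\lambda_1/2)^{-l},$$
where $\rho>0$ is arbitrary. Since $\mathcal W^{p+1}$ is a Banach algebra, the power series
$$\sum_{j,l\ge0}(\lambda-\lambda_1)^l\,\alpha^j\,S_{j,l}h$$
converges absolutely in $\mathcal W^{p+1}$, locally uniformly in $(\lambda,\alpha,h)$, for $|\lambda-\lambda_1|<\lambda_1/2$. Its value at $\mu$ is $(S(\alpha(\mu),\lambda)h)(\mu)=T_\psi(\lambda,\alpha,h)(\mu)$. Thus $T_\psi$ is real analytic. ∎

## Appendix D: Proof of Lemma 5

Let $\kappa(\omega):=\mathbb E[|N|^p\cos\omega N]$ and $F(\omega):=e^{\omega^2/2}\kappa(\omega)/m_p$. Then
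$$\Psi(\omega)=m_pe^{-\omega^2/2}\big(F(\omega)-1\big).$$
The function $\phi(x)=|x|^pe^{-x^2/2}$ satisfies $x\phi'=(p-x^2)\phi$. Taking Fourier transforms gives $\kappa''+\omega\kappa'+(p+1)\kappa=0$, or equivalently
$$F''-\omega F'+pF=0,\qquad F(0)=1,\quad F'(0)=0.$$
It follows that $(F'^2+pF^2)'=2\omega F'^2$. Since $F$ is analytic and nonconstant,
$$F'(\omega)^2+pF(\omega)^2>p\qquad(\omega>0). \tag{14}$$
In particular, every positive solution of $F=1$ is simple. By (10), $|F(\omega)|\to\infty$, so these solutions form a bounded set. It remains to show that one exists.

Since $p>2$, the function $\phi$ is $C^2$ with $\phi(0)=\phi''(0)=0$, and $\omega^2\kappa(\omega)$ is integrable by (13). Fourier inversion gives
$$\int_0^\infty\kappa(\omega)\,d\omega=\int_0^\infty\omega^2\kappa(\omega)\,d\omega=0. \tag{15}$$
So $F$ takes negative values. Let $b:=\inf\{\omega>0:F(\omega)<0\}$. If $F\le0$ on $[b,\infty)$, then $(b^2-\omega^2)\kappa(\omega)$ is nonnegative and not identically zero, contradicting (15). Hence there are $0<\omega_1<\omega_2$ with $F(\omega_1)<0<F(\omega_2)$.

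If $F\to+\infty$, then $F$ exceeds $1$ somewhere beyond $\omega_1$. Otherwise $F\to-\infty$, and $F$ attains a positive maximum over $[\omega_1,\infty)$ at an interior point. By (14), this maximum exceeds $1$. In both cases $F=1$ at some point of $(\omega_1,\infty)$. ∎
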